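# Estimating Approximate Incentive Compatibility: A Short Proof Without Symmetrization

Claude

*Autonomous unpublished manuscript*

## Abstract

Balcan, Sandholm, and Vitercik estimate how much an agent can gain by misreporting her type by averaging over $N$ samples and searching a $w$-grid of types. Suppose that types are independent, that utilities are bounded and have pseudo-dimension $d$, and that the sampled utilities are piecewise $L$-Lipschitz and $(w,k)$-dispersed. Their main theorem says that, with high probability, the estimate has error $\tilde O(Lw+k/N+\sqrt{d/N})$. We give a short, self-contained proof of this theorem. It bounds the error in both directions and, under the usual measurability conventions, holds simultaneously for a class of mechanisms. Existing arguments obtain the sampling term from a uniform convergence theorem proved by symmetrization. We replace the ghost sample, the random signs, and the sub-Gaussian estimates of that proof with one identity, obtained by multiplying out a product.

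## 1 Introduction

A mechanism is incentive compatible if no agent benefits from lying about her type. Many widely used auctions lack this property, among them the first-price, discriminatory, and generalized second-price auctions. A designer who runs one of them may therefore want to know the largest expected gain $\gamma$ that a lie can bring. Typically she has only samples from the type distribution.

Balcan, Sandholm, and Vitercik [2019] proposed the estimate $\hat\gamma$, the largest average gain over the samples when true and reported types are restricted to a grid. They showed that $\hat\gamma$ is close to $\gamma$ when the utilities have small pseudo-dimension and their discontinuities are dispersed.

Their analysis has two parts. The first moves types to the grid, which takes only the triangle inequality. The second compares sample averages with expectations uniformly over all types. This is where the work lies, and for it they invoke a theorem of Pollard [1984].

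### 1.1 Our contributions

We prove the whole guarantee from first principles (Theorem 3.4). The hypotheses are the original ones: independent types, utilities in $[-1,1]$ of pseudo-dimension $d$, and $L$-Lipschitz $(w,k)$-dispersion, with the customary measurability conventions. For $n$ agents and failure probability $\delta$, the error satisfies

$$
|\hat\gamma-\gamma|\le 4Lw+\frac{8k}{N}+8\sqrt{\frac{d\ln(N+1)+\ln(2n/\delta)}{N}} .
$$

The rate is the original one. The constant in the last term is larger than in the explicit sampling bound of Balcan et al. [2019]. Appendix A reduces it, up to a lower-order term.

**Key challenges.** The pseudo-dimension bounds the number of ways in which a class of functions can behave on a sample. However, two functions that behave identically on the sample can have different expectations, so one cannot simply take a union bound over these behaviors. The shortest previous route we know has the following steps.

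1. Reduce real-valued functions to threshold indicators.
2. Replace the expectations by averages over a second, "ghost" sample.
3. Exchange the two samples using random signs.
4. Bound the signed sums by a sub-Gaussian maximal inequality.
5. Count behaviors by Sauer's lemma.
6. Obtain a tail bound from McDiarmid's inequality, or from Markov's inequality applied to an exponential moment.

We keep the thresholds, Sauer's lemma, and Markov's inequality, and we replace steps 2–4 with one identity. Given a $[0,1]$-valued function $a$, let $T_a$ be the set of indices $j$ at which $a(x_j)$ exceeds an independent uniform threshold. Then

$$
\prod_{j=1}^N\bigl(1+a(x_j)-\mathbb E a\bigr)=\sum_{S\subseteq[N]}\Pr\bigl[T_a=S\mid (x_j)_{j\in S}\bigr].
$$

The expectation $\mathbb Ea$ has been absorbed into the probabilities on the right, where a union over $a$ costs only the number of behaviors. Taking logarithms then gives the sampling bound. This is the sense in which the proof is simpler: once all dependencies are counted, it has fewer steps, and it needs no outside theorem beyond Markov's inequality.

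### 1.2 Additional related research

**Estimating incentives from samples.** Dispersion was introduced by Balcan, Dick, and Vitercik [2018]. Our rounding step in Section 3.1 is that of Balcan et al. [2019], and we claim no novelty for it. Pieroth and Sandholm [2024] extend the method to strategic bidding and interdependent priors, again citing a pseudo-dimension bound for the sampling error. Fu and Lin [2020] study the sample complexity of learning utilities in non-truthful auctions.

**Uniform convergence.** Theorem 3.2 is a form of the classical results of Vapnik and Chervonenkis [1971] and Pollard [1984], and only its proof is our contribution. Textbook treatments are given by Devroye and Lugosi [2001] and Mohri et al. [2012]. The reduction to thresholds is standard, and the expected number of behaviors is a quantity studied by Vapnik and Chervonenkis. Portier [2026] recently gave an elementary proof of a relative deviation inequality that avoids concentration and entropy integrals, but it still uses symmetrization and a sub-Gaussian maximal inequality. Chaining removes the logarithmic factor at the price of a longer argument; see Alon et al. [2026] for the history.

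**Products in place of exponentials.** The product above is the wealth of a bettor in the approach to mean estimation of Waudby-Smith and Ramdas [2024]. We pass from products to sums using $\ln(1+y)\ge y-y^2$, as do Cesa-Bianchi et al. [2007]. The expected supremum of the product is a Shtarkov sum [Shtarkov, 1987], and Grünwald and Mehta [2019] relate such sums to generalization. We are not aware of an earlier appearance of the bound in Lemma 3.1 or of its proof.

## 2 Preliminaries and notation

There are $n$ agents, with types in $\Theta=[0,1]^m$ drawn from a product distribution $\mathcal D=\mathcal D_1\times\dots\times\mathcal D_n$. Let $\mathcal M$ be a class of mechanisms, possibly containing just one. Under $M\in\mathcal M$, agent $i$ receives utility $u_{i,M}(t,b,x)\in[-1,1]$ when her type is $t$, she reports $b$, and the other agents truthfully report the profile $x$.

For each agent $i$, we are given $N$ independent samples $x_1,\dots,x_N$ from $\mathcal D_{-i}=\times_{\ell\ne i}\mathcal D_\ell$. We suppress their dependence on $i$. Her expected and average utilities are

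$$
U_{i,M}(t,b)=\mathbb E_{x\sim\mathcal D_{-i}}\bigl[u_{i,M}(t,b,x)\bigr],
\qquad
\hat U_{i,M}(t,b)=\frac1N\sum_{j=1}^N u_{i,M}(t,b,x_j).
$$

**Definition 2.1.** Agent $i$'s *ex-interim approximation factor* under $M$ is

$$
\gamma_{i,M}=\sup_{t,b\in\Theta}\bigl\{U_{i,M}(t,b)-U_{i,M}(t,t)\bigr\}.
$$

Thus $\gamma_M=\max_i\gamma_{i,M}$ is the least $\gamma$ for which $M$ is $\gamma$-incentive compatible.

**Definition 2.2** (Pseudo-dimension [Pollard, 1984]). Let $\mathcal A$ be a class of real-valued functions on a set $\mathcal X$. Its *pseudo-dimension* is the largest $r$ for which there are $x_1,\dots,x_r\in\mathcal X$ and $z_1,\dots,z_r\in\mathbb R$ such that every subset of $[r]$ equals $\{j:a(x_j)>z_j\}$ for some $a\in\mathcal A$.

For constants $\alpha$ and $\beta\neq0$, replacing each $a$ by $\alpha+\beta a$ preserves the pseudo-dimension. Indeed, we can raise the thresholds slightly so that the $2^r$ functions involved never meet them with equality, and then apply the same affine map to the thresholds.

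We write $d_i$ for the pseudo-dimension of

$$
\mathcal F_i=\{x\mapsto u_{i,M}(t,b,x): t,b\in\Theta,\ M\in\mathcal M\},
$$

and we assume that it is finite. As is customary, we assume that the functions in each class, and the suprema and unions taken over the class, are measurable. The condition on suprema and unions is automatic for countable classes; see also Remark 3.5.

Let $B(N,d)=\sum_{r=0}^d\binom Nr$. This is at most $(N+1)^d$, and it is at most $(eN/d)^d$ when $1\le d\le N$. A family $\mathcal T$ of subsets of $[N]$ *shatters* $R\subseteq[N]$ if every subset of $R$ equals $T\cap R$ for some $T\in\mathcal T$. For completeness, we include Pajor's [1985] proof of the standard counting lemma.

**Lemma 2.3** (Sauer [1972], Shelah [1972]). *If $\mathcal T$ shatters no set with more than $d$ elements, then $|\mathcal T|\le B(N,d)$.*

*Proof.* It suffices to show that every family $\mathcal T$ shatters at least $|\mathcal T|$ sets. We use induction on $N$, the case $N=0$ being clear. Split $\mathcal T$ into two families according to whether a member contains $N$, and delete $N$ from all members. A set $R$ shattered by either family is shattered by $\mathcal T$. If both families shatter $R$, then $\mathcal T$ also shatters $R\cup\{N\}$. Adding the inductive bounds for the two families gives the claim. ∎

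## 3 Estimating approximate ex-interim incentive compatibility

We first control the sampling error for an abstract class of functions, and we then add the grid. In the next two statements, $x_1,\dots,x_N$ are independent draws from an arbitrary distribution on $\mathcal X$, and $\mathbb Ea$ is the mean of a function $a$ under that distribution.

**Lemma 3.1.** *If $\mathcal A$ is a class of functions $\mathcal X\to[0,1]$ with pseudo-dimension at most $d$, then*

$$
\mathbb E\left[\sup_{a\in\mathcal A}\ \prod_{j=1}^N\bigl(1+a(x_j)-\mathbb Ea\bigr)\right]\le B(N,d).
$$

*Proof.* Draw $z_1,\dots,z_N$ uniformly from $[0,1]$, independently of each other and of the sample. Let

$$
T_a=\{j:a(x_j)>z_j\},\qquad \mathcal T=\{T_a:a\in\mathcal A\}.
$$

By Definition 2.2 and Lemma 2.3, we always have $|\mathcal T|\le B(N,d)$.

For $S\subseteq[N]$, let $\Pr[\,\cdot\mid x_S]$ denote probability with $(x_j)_{j\in S}$ held fixed and all other variables drawn at random. Under this law, indices belong to $T_a$ independently. An index $j\in S$ does so with probability $a(x_j)$, and an index $j\notin S$ does so with probability $\mathbb Ea$. Multiplying out the product therefore gives

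$$
\begin{aligned}
\prod_{j=1}^N\bigl(a(x_j)+(1-\mathbb Ea)\bigr)
&=\sum_{S\subseteq[N]}\ \prod_{j\in S}a(x_j)\prod_{j\notin S}(1-\mathbb Ea)\\
&=\sum_{S\subseteq[N]}\Pr[T_a=S\mid x_S]
\ \le\ \sum_{S\subseteq[N]}\Pr[S\in\mathcal T\mid x_S].
\end{aligned}
$$

The last sum does not depend on $a$, and its expectation is $\sum_S\Pr[S\in\mathcal T]=\mathbb E|\mathcal T|\le B(N,d)$. ∎

**Theorem 3.2.** *Let $\mathcal F$ be a class of functions $\mathcal X\to[-1,1]$ with pseudo-dimension at most $d$. Let $\delta\in(0,1)$ and $\Lambda=\ln(2B(N,d)/\delta)$. With probability at least $1-\delta$, every $f\in\mathcal F$ satisfies*

$$
\left|\frac1N\sum_{j=1}^Nf(x_j)-\mathbb Ef\right|\le4\sqrt{\frac{\Lambda}{N}}.
$$

*Proof.* Set $\lambda=\frac12\sqrt{\Lambda/N}$, so that the claimed bound is $8\lambda$. The left side is at most $2$, so we may assume that $\lambda\le1/4$.

The classes $\{\lambda(1+f):f\in\mathcal F\}$ and $\{\lambda(1-f):f\in\mathcal F\}$ take values in $[0,1]$ and have pseudo-dimension at most $d$. Apply Lemma 3.1 and Markov's inequality to each. With probability at least $1-\delta$, for every $f\in\mathcal F$ and both signs,

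$$
\sum_{j=1}^N\ln\bigl(1\pm\lambda(f(x_j)-\mathbb Ef)\bigr)\le\Lambda. \tag{1}
$$

For $|y|\le2\lambda\le1/2$, the power series of the logarithm gives $\ln(1+y)\ge y-y^2\ge y-4\lambda^2$. Hence

$$
\pm\lambda\sum_{j=1}^N\bigl(f(x_j)-\mathbb Ef\bigr)\le\Lambda+4\lambda^2N=8\lambda^2N.
$$

Dividing by $\lambda N$ completes the proof. ∎

### 3.1 Incentive compatibility guarantees via a grid

Fix any norm on $\mathbb R^m$, and use it for all distances, balls, and Lipschitz constants. A *$w$-grid* is a finite set $\mathcal G\subset\Theta$ such that every type is within distance $w$ of a point of $\mathcal G$. A sufficiently fine uniform grid is an example. The estimate of Balcan et al. [2019] is

$$
\hat\gamma_{i,M}=\max_{t,b\in\mathcal G}\bigl\{\hat U_{i,M}(t,b)-\hat U_{i,M}(t,t)\bigr\},
\qquad \hat\gamma_M=\max_i\hat\gamma_{i,M}.
$$

**Definition 3.3** (Dispersion [Balcan et al., 2018, 2019]). Functions $f_1,\dots,f_N$ on $\Theta$ are *piecewise $L$-Lipschitz and $(w,k)$-dispersed* if there are partitions $\mathcal P_1,\dots,\mathcal P_N$ of $\Theta$ with two properties:

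- Each $f_j$ is $L$-Lipschitz on every cell of $\mathcal P_j$.
- Each closed ball of radius $w$ meets more than one cell of $\mathcal P_j$ for at most $k$ indices $j$.

Agent $i$'s samples *induce $L$-Lipschitz $(w,k)$-dispersion* under $M$ if this holds for the sequence $(u_{i,M}(t,\cdot,x_j))_{j\le N}$ for every $t$, and for the sequence $(u_{i,M}(\cdot,b,x_j))_{j\le N}$ for every $b$.

**Theorem 3.4** (Main theorem). *In the setting of Section 2, let $\delta\in(0,1)$ and $\Lambda_i=\ln(2nB(N,d_i)/\delta)$. With probability at least $1-\delta$, the following holds simultaneously for all agents $i$, all $M\in\mathcal M$, and all $L,w,k$. If agent $i$'s samples induce $L$-Lipschitz $(w,k)$-dispersion under $M$, then the estimate computed on any $w$-grid satisfies*

$$
|\hat\gamma_{i,M}-\gamma_{i,M}|\le4Lw+\frac{8k}{N}+8\sqrt{\frac{\Lambda_i}{N}}.
$$

*Proof.* Apply Theorem 3.2 to each $\mathcal F_i$ with failure probability $\delta/n$. With probability at least $1-\delta$, for all $i,M,t,b$,

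$$
|U_{i,M}(t,b)-\hat U_{i,M}(t,b)|\le\epsilon_i:=4\sqrt{\Lambda_i/N}.
$$

Assume this event. Fix $i$ and $M$ for which dispersion holds, and drop the subscripts.

Suppose we move one argument of $\hat U$ by at most $w$. By dispersion, all but at most $k$ of the $N$ sampled utilities change by at most $Lw$, and the others change by at most $2$. Thus $\hat U$ changes by at most $\eta:=Lw+2k/N$.

Let $\rho(t)$ be a grid point nearest to $t$. Moving the two arguments one at a time gives

$$
\bigl|U(t,b)-\hat U(\rho(t),\rho(b))\bigr|\le\epsilon+2\eta\qquad\text{for all }t,b\in\Theta.
$$

Using this at $(t,b)$ and at $(t,t)$, we see that

$$
U(t,b)-U(t,t)\qquad\text{and}\qquad\hat U(\rho(t),\rho(b))-\hat U(\rho(t),\rho(t))
$$

differ by at most $2\epsilon+4\eta$. So do their suprema over $t,b\in\Theta$. The first supremum is $\gamma$. The second is $\hat\gamma$, because $\rho$ maps $\Theta$ onto $\mathcal G$. ∎

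To recover the original formulation, suppose that with probability at least $1-\delta'$, every agent's samples induce $L$-Lipschitz $(w,k)$-dispersion under every $M\in\mathcal M$. Let $d=\max_id_i$, so that $\Lambda_i\le d\ln(N+1)+\ln(2n/\delta)$. Taking maxima over agents, we find that with probability at least $1-\delta-\delta'$, every $M\in\mathcal M$ satisfies

$$
|\hat\gamma_M-\gamma_M|=\tilde O\left(Lw+\frac kN+\sqrt{\frac dN}\right).
$$

In particular, the error is $\tilde O((1+L+\sqrt d)/\sqrt N)$ when $w=O(1/\sqrt N)$ and $k=O(\sqrt N)$.

**Remark 3.5.** For one mechanism and a grid fixed in advance, it is enough that each utility be measurable in $x$. Run the proof with $t$ and $b$ restricted to a countable set that contains the grid and, for each $i$, the types in a sequence of pairs approaching the supremum $\gamma_{i,M}$.

## 4 Conclusion

We proved the grid guarantee of Balcan et al. [2019] using a product expansion, Sauer's lemma, and Markov's inequality. Their bounds on dispersion and pseudo-dimension for specific auctions verify the hypotheses of this guarantee. We have not reproved those bounds, and they can be substituted into Theorem 3.4 as they stand. A natural question is whether an equally short argument can remove the factor $\ln N$ from the sampling term.

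## A Sharper constants

This appendix is not needed for the main theorem. It shows that keeping one more term of the logarithm improves the leading constant.

**Proposition A.1.** *The bound in Theorem 3.2 can be replaced by $\sqrt{2\Lambda/N}+56\Lambda/N$. Consequently, the last term in Theorem 3.4 can be replaced by $2\sqrt{2\Lambda_i/N}+112\Lambda_i/N$.*

*Proof.* Now set $\lambda=\sqrt{2\Lambda/N}$, so that the claimed bound is $\lambda+28\lambda^2$. This exceeds $2$ if $\lambda>1/4$, so assume that $\lambda\le1/4$. Equation (1) then holds for this $\lambda$ with probability at least $1-\delta$, by the same argument.

Fix $f$, and let $\Delta\le2$ be the absolute difference between its sample average and its mean. The sample variance of $f$ is at most $1$, so

$$
\frac1N\sum_{j=1}^N(f(x_j)-\mathbb Ef)^2\le1+\Delta^2\le1+2\Delta.
$$

For $|y|\le1/2$, we have $\ln(1+y)\ge y-y^2/2-|y|^3$. Choosing the appropriate sign in Equation (1) gives

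$$
\lambda\Delta-\frac{\lambda^2}{2}(1+2\Delta)-8\lambda^3\le\frac\Lambda N=\frac{\lambda^2}{2}.
$$

Thus $\Delta\le(\lambda+8\lambda^2)/(1-\lambda)\le\lambda+12\lambda^2$. The second statement follows by using the new bound as $\epsilon_i$ in the proof of Theorem 3.4. ∎

For $1\le d_i\le N$, the leading term is at most

$$
2\sqrt{\frac{2d_i}{N}\ln\frac{eN}{d_i}}+2\sqrt{\frac2N\ln\frac{2n}{\delta}}.
$$

The first summand is the pseudo-dimension term in Theorem 3.2 of Balcan et al. [2019]. The second is twice the confidence term displayed there. Its coefficient is the one that Hoeffding's inequality gives for each of two utilities with range $[-1,1]$, and it agrees with the coefficient used by Pieroth and Sandholm [2024, Theorem 3.3].
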